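# Nonlinear principal component analysis by the mean shift flow: global coordinates where ridges fail

Claude

*Autonomous unpublished manuscript*

**Abstract** Ridges of a Gaussian kernel density have been proposed as nonlinear principal components, with scores measured by arc length along nested ridge sets. This requires the ridges to be connected. We show that strict log-concavity and distinct Hessian eigenvalues do not ensure this. For normal samples with distinct principal variances, and for a range of bandwidths, both conditions hold on a superlevel set while the number of ridge components tends to infinity. We then construct nonlinear principal components by transporting the principal axes at the mode along the mean shift flow. For every data set, bandwidth and finite flow time, the arc length scores form a global analytic coordinate system. If the density has only one critical point and this point is nondegenerate, the same holds for infinite flow time. The leading scores are then an optimal continuous summary of the long-time behaviour of the flow. Finally, let the data come from a smooth compactly supported density on an $m$-dimensional manifold, with noise not exceeding the bandwidth. If this density has a unique highest mode with distinct negative Hessian eigenvalues, the scores recover intrinsic principal coordinates on compact parts of the chart around that mode. A suitable bandwidth gives the error $O((\log n/n)^{2/(m+8)})$.

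**Keywords** Principal component analysis · Kernel density · Ridge · Mean shift · Invariant foliation · Manifold learning

## 1 Introduction

*Principal component analysis* (PCA, e.g. Jolliffe 1986) gives more than a subspace that fits the data. It gives an ordered coordinate system for the whole space. Every point has a unique list of scores, and every truncation of the list yields a reconstruction. This property has been hard to retain in nonlinear extensions. Principal curves (Hastie and Stuetzle 1989) and neural network methods (Kramer 1991) fit a low-dimensional set, but they do not in general provide such a system.

Ozertem and Erdogmus (2011) defined principal curves and surfaces as *ridges* of the density. Since ridge sets of different dimensions are nested, Pulkkinen (2016) proposed to obtain scores as arc lengths of successive projections onto them. His *kernel density principal component analysis* (KDPCA) needs connected ridge sets. He states that they are connected when the Hessian of the log-density has distinct negative eigenvalues on a compact connected superlevel set. He leaves open the case of a unimodal density whose ridges are disconnected.

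The first result of this paper is that the statement about connectedness is false, even for normal samples with distinct principal variances. In dimension $d\ge2$, the number of ridge components tends to infinity when the bandwidth $h$ satisfies $nh^{d+4}/\log n\to\infty$ and $nh^{d+6}=O(1)$ (Theorem 3.1). Moreover, every local definition that agrees with PCA on normal densities gives a disconnected set for some smooth density close to a normal one (Proposition 3.1).

The main contribution is a nonlocal construction that does give a coordinate system. We keep the Gaussian kernel density, the mode as the origin and the arc length scores of KDPCA. Only the Hessian eigenvectors are replaced. In their place we use the principal axes at the mode, transported back along the *mean shift flow* for a time $T$. The construction has the following properties.

- For finite $T$ the scores are a global analytic coordinate system for every data set and bandwidth. For $T=\infty$ this holds whenever the density has a single critical point that is nondegenerate (Theorem 4.1). No concavity or eigenvalue gap is needed elsewhere. This covers the unimodal case with disconnected ridges, as long as there are no other critical points.
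- Under the same assumption and for $T=\infty$, the first $r$ scores are optimal among all continuous $r$-dimensional summaries for determining the long-time behaviour of the flow (Theorem 4.2).
- For data near a smooth manifold, with noise at most $h$ and enough samples, the scores recover intrinsic principal coordinates with error $O(h^2)$. This holds on compact parts of the chart around a unique highest mode with distinct negative Hessian eigenvalues (Theorem 5.1). For normal samples the scores are consistent throughout the bandwidth range in which the ridges break up (Theorem 5.2).

Section 2 recalls kernel densities and ridges, and Sect. 3 contains the negative results. The new method is developed in Sect. 4. Its statistical properties and its relation to earlier work are treated in Sect. 5, and Sect. 6 concludes. The longer proofs are given in the Appendix.

## 2 Kernel densities and their ridges

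Let $y_1,\dots,y_n\in\mathbb R^d$, let $R=\max_i|y_i|$, and let $\varphi_h$ be the density of $\mathcal N(0,h^2I)$. We write
$$\hat p_h(x)=\frac1n\sum_{i=1}^n\varphi_h(x-y_i),\qquad f=\log\hat p_h .$$
Let $\tilde\mu(x)$ and $\tilde\Sigma(x)$ be the mean and covariance of the data under weights proportional to $\varphi_h(x-y_i)$. The function $f$ is real analytic, and differentiation gives (Pulkkinen 2016, Theorem 3.1)
$$h^2\nabla f(x)=\tilde\mu(x)-x,\qquad h^4\nabla^2f(x)=\tilde\Sigma(x)-h^2I. \tag{1}$$
Here $|\tilde\mu|\le R$ and $0\preceq\tilde\Sigma\preceq R^2I$.

The mean shift flow $\Phi_t$ is the flow of $\dot x=\nabla f(x)$ (Fukunaga and Hostetler 1975; Arias-Castro et al. 2016). Since $\nabla f$ is globally Lipschitz, each $\Phi_t$ is an analytic diffeomorphism of $\mathbb R^d$. For $t\ge0$ and $\xi\in\mathbb R^d$ we have
$$|\Phi_t(x)|\le R+e^{-t/h^2}|x|,\qquad |D\Phi_t(x)^\top\xi|\ge e^{-t/h^2}|\xi|. \tag{2}$$
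The first bound follows from (1) by variation of constants. The second follows from $\nabla^2f\succeq-h^{-2}I$, which bounds the smallest singular value of $D\Phi_t$.

**Definition 2.1** Let $\lambda_1(x)\ge\dots\ge\lambda_d(x)$ be the eigenvalues of $\nabla^2f(x)$, with eigenvectors $b_1(x),\dots,b_d(x)$. For $1\le r<d$, the *ridge set* $\mathcal R^r$ consists of the points where $\lambda_1>\dots>\lambda_{r+1}$, $\lambda_{r+1}<0$ and $b_j^\top\nabla f=0$ for all $j>r$.

The following is the strongest form of the assumption under which KDPCA is formulated.

**Assumption 2.1** The superlevel set $U$ of $f$ is compact and connected, and $0>\lambda_1(x)>\dots>\lambda_d(x)$ for all $x\in U$.

## 3 Disconnectedness of ridge sets

We begin with an elementary obstruction that does not depend on the particular definition of a ridge. Call a rule $g\mapsto\mathcal R(g)\subset\mathbb R^d$ on smooth log-densities *local* if the validity of $x\in\mathcal R(g)$ depends only on $\nabla g$ in an arbitrarily small neighbourhood of $x$.

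**Proposition 3.1** *Let $1\le r<d$. Suppose that a local rule returns the $r$-dimensional PCA plane for every normal density with distinct principal variances, and let $g$ be the logarithm of such a density. Then there are smooth compactly supported functions $q$, arbitrarily small in $C^2$, such that $\mathcal R(g+q)$ is disconnected. Here $g+q$ is understood up to normalization.*

*Proof* Assume that the mean is zero, let $v_1,\dots,v_d$ be the principal axes and put $H=\nabla^2g$. The point $z=v_1+\varepsilon v_d$ has distance $\varepsilon$ from the PCA plane. Choose a rotation $O=I+O(\varepsilon)$ with $Ov_1$ parallel to $\nabla g(z)$, and put $H'=OHO^\top$. Let $\chi$ be smooth, supported in the unit ball and equal to one near the origin. The function
$$q(x)=\tfrac12\chi\big(2(x-z)/\varepsilon\big)\,(x-z)^\top(H'-H)(x-z)$$
has $C^2$ norm $O(\varepsilon)$.

Near $z$, the function $g+q$ agrees up to a constant with a normal log-density whose first principal axis passes through $z$. Hence $z\in\mathcal R(g+q)$. Outside the closed ball of radius $\varepsilon/2$ around $z$, the set $\mathcal R(g+q)$ is the PCA plane. The ball does not meet the plane, which proves the claim. □

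The next theorem shows that for ridges this behaviour is produced by ordinary sampling noise. It is proved in the Appendix.

**Theorem 3.1** *Let $d\ge2$, and let $y_1,\dots,y_n$ be independent with density $p$ of $\mathcal N(0,\Sigma)$, where $\Sigma$ has distinct positive eigenvalues. Fix $0<c<p(0)$ and suppose that*
$$nh^{d+4}/\log n\to\infty,\qquad \limsup_{n\to\infty} nh^{d+6}<\infty .$$
*Then $U_n=\{\hat p_h\ge c\}$ satisfies Assumption 2.1 with probability tending to one. Nevertheless, for each $1\le r<d$, the number of connected components of $\mathcal R^r\cap U_n$ that are diffeomorphic to the sphere $S^r$ tends to infinity in probability.*

This range contains $h\asymp n^{-1/(d+6)}$, the optimal order for estimating the gradient (Chacón et al. 2011). The theorem concerns shrinking bandwidths. It does not contradict the convergence of ridges to PCA planes for fixed data and $h\to\infty$.

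## 4 Nonlinear PCA by the mean shift flow

### 4.1 Definition of the scores

Let $x^*$ be a global maximum of $f$. Let $v_1,\dots,v_d$ be an orthonormal eigenbasis of $-\nabla^2f(x^*)$ with eigenvalues $\kappa_1\le\dots\le\kappa_d$. By (1), these are the principal axes of $\tilde\Sigma(x^*)$ in order of decreasing variance.

**Definition 4.1** For $0\le T<\infty$, the *principal frame* $e_1(x),\dots,e_d(x)$ is the Gram–Schmidt orthonormalization of the gradients
$$\nabla(v_r^\top\Phi_T)(x)=D\Phi_T(x)^\top v_r,\qquad r=1,\dots,d.$$
For $T=\infty$ it is the limit of these frames. With $\gamma_r^s$ denoting the flow of the unit vector field $e_r$, define
$$\Gamma_T(\theta)=\gamma_d^{\theta_d}\circ\dots\circ\gamma_1^{\theta_1}(x^*). \tag{3}$$
The *scores* of a point $x$ are the components of $\Gamma_T^{-1}(x)$. Its rank $r$ *reconstruction* is $\Gamma_T(\theta_1,\dots,\theta_r,0,\dots,0)$.

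The sets $\Gamma_T(\mathbb R^r\times\{0\})$ take the place of the ridges. As in KDPCA, the score $\theta_r$ is the signed length of a curve in the $r$-dimensional set that starts from the $(r-1)$-dimensional one.

The vector $D\Phi_T(x)^\top v_r$ is the value at $s=T$ of the solution to
$$\xi'(s)=\nabla^2f(\Phi_{T-s}(x))\,\xi(s),\qquad \xi(0)=v_r. \tag{4}$$
By (1), this is a continuous power iteration with the local covariance matrices along the mean shift path of $x$. A ridge uses only the matrix at $x$ itself.

### 4.2 The global coordinate system

The first lemma applies to any frame obtained from gradients. We state it on a manifold for later use.

**Lemma 4.1** *Let $\Psi=(u_1,\dots,u_k)$ be a diffeomorphism from an open subset $B$ of a Riemannian manifold onto an open subset of $\mathbb R^k$. Let $e_1,\dots,e_k$ be the Gram–Schmidt frame of $\nabla u_1,\dots,\nabla u_k$, and let $\delta_r$ be the distance from $\nabla u_r$ to the span of $\nabla u_1,\dots,\nabla u_{r-1}$. Define $\Gamma$ as in (3), from any base point, on the open set $\mathcal D\subset\mathbb R^k$ where all the curves exist.*

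*(a) $\Gamma$ is a diffeomorphism onto an open set. Two points of this set have the same first $r$ scores if and only if they have the same values of $u_1,\dots,u_r$.*

*(b) If $B$ is the Euclidean space $\mathbb R^k$ and $\delta_r(x)\ge c/(1+|x|)$ for some $c>0$ and all $r$ and $x$, then $\mathcal D=\Gamma(\mathcal D)=\mathbb R^k$.*

*Proof* Along a curve of $e_r$, the functions $u_1,\dots,u_{r-1}$ are constant and $u_r$ increases at rate $\delta_r>0$. Thus $u_r(\Gamma(\theta))$ depends only on $\theta_1,\dots,\theta_r$ and has positive derivative in $\theta_r$. This proves (a).

Under (b), the unit vector fields are complete and $|\gamma_r^s(x)|\le|x|+|s|$. The rate of increase of $u_r$ is therefore at least $c/(1+|x|+|s|)$, which is not integrable on either half-line. So $u_r$ takes every real value along every curve of $e_r$. Choosing $\theta_1,\theta_2,\dots$ in turn shows that $\Psi\circ\Gamma$ maps onto $\mathbb R^k$. Since $\Psi$ is injective, $\Gamma$ is onto. □

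For $T=\infty$ we use a classical normal form. Suppose that a $C^\infty$ vector field vanishes at $0\in\mathbb R^k$ and has derivative $-\operatorname{diag}(\kappa_1,\dots,\kappa_k)$ there, with $0<\kappa_1\le\dots\le\kappa_k$. Then there are local $C^\infty$ coordinates $u=x+O(|x|^2)$ in which the flow satisfies
$$\dot u_r=-\kappa_ru_r+Q_r(u). \tag{5}$$
Here $Q_r$ is a linear combination of monomials $u^\alpha$ with $|\alpha|\ge2$ and $\sum_j\alpha_j\kappa_j=\kappa_r$ (Sternberg 1957; Chen 1963). If the field is analytic, the coordinates can be chosen analytic by the Poincaré–Dulac theorem (e.g. Arnold 1988). Note that $Q_r$ involves only $u_1,\dots,u_{r-1}$.

**Lemma 4.2** *Let $g$ be a smooth function on a $k$-dimensional submanifold of $\mathbb R^d$, with gradient flow $\Phi_t$. Let $x^*$ be a nondegenerate local maximum with basin of attraction $B$, and define $v_r$ and $\kappa_r$ from the Hessian of $g$ at $x^*$. There is a map $\Psi=(u_1,\dots,u_k)$ on $B$ as in Lemma 4.1, analytic if the manifold and $g$ are, such that $\Psi(x^*)=0$, $\nabla u_r(x^*)=v_r$ and (5) holds on $B$. For some polynomials $q_r$,*
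$$u_r\circ\Phi_t=e^{-\kappa_rt}\big(u_r+q_r(t,u_1,\dots,u_{r-1})\big). \tag{6}$$
*As $T\to\infty$, the Gram–Schmidt frame of the gradients of $v_r^\top\Phi_T$ converges locally uniformly on $B$ to that of the gradients of $u_r$.*

*Proof* The variables $\tilde u_r=e^{\kappa_rt}u_r$ satisfy $\dot{\tilde u}_r=Q_r(\tilde u_1,\dots,\tilde u_{r-1})$. Integrating these equations in turn shows that the flow $F_t$ of (5) is complete and is given by the right side of (6). The local coordinates extend to $B$ by $\Psi=F_{-t}\circ\Psi\circ\Phi_t$ with $t$ large. The extension is injective and has nonsingular derivative, since this holds for each of the three factors.

Near $x^*$ we have $v_r^\top(x-x^*)=u_r+O(|u|^2)$. Let $\Lambda=\operatorname{diag}(\kappa_r)$. By the chain rule, the matrix whose columns are the gradients of $v_r^\top\Phi_T$ equals
$$D\Psi(x)^\top\,U_T\,e^{-\Lambda T}A_T .$$
Here $U_T$ is upper triangular with unit diagonal and polynomial entries in $T$, and $A_T=I+O(e^{-cT})$ for some $c>0$. These estimates are locally uniform in $x$.

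Write $A_T=L_TR_T$, where $L_T=I+O(e^{-cT})$ is lower triangular with unit diagonal and $R_T$ is upper triangular with positive diagonal. Multiplication from the right by an upper triangular matrix with positive diagonal does not change the Gram–Schmidt frame. We may therefore replace the matrix above by
$$D\Psi(x)^\top\,U_T\big(e^{-\Lambda T}L_Te^{\Lambda T}\big)U_T^{-1}.$$
The conjugation in brackets multiplies the entry $(i,j)$, $i>j$, by $e^{-(\kappa_i-\kappa_j)T}\le1$. Since $U_T$ and $U_T^{-1}$ grow polynomially, the whole expression tends to $D\Psi(x)^\top$. □

We can now prove the main theorem. The case of finite $T$ is elementary. For $T=\infty$ the difficulty is that a curve of the frame might escape to infinity before $u_r$ has taken all values. The Gaussian kernel excludes this, because the two bounds in (2) have the same exponent.

**Theorem 4.1** *Let the data and the bandwidth be arbitrary.*

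*(a) For every finite $T$, the map $\Gamma_T$ is an analytic diffeomorphism of $\mathbb R^d$ onto itself.*

*(b) If $x^*$ is the only critical point of $f$ and is nondegenerate, then the frame for $T=\infty$ exists on all of $\mathbb R^d$, and $\Gamma_\infty$ is also an analytic diffeomorphism of $\mathbb R^d$ onto itself.*

*In both cases the sets $\Gamma_T(\mathbb R^r\times\{0\})$ are nested, closed and connected analytic submanifolds.*

*Proof* (a) Apply Lemma 4.1 with $u_r=v_r^\top\Phi_T$. By (2), $\delta_r\ge e^{-T/h^2}$.

(b) Forward trajectories are bounded by (2), and their limit points are critical. Hence the basin of $x^*$ is $\mathbb R^d$, and Lemma 4.2 gives the frame and the functions $u_r$. Let $E_{r-1}(x)$ be the span of $\nabla u_1(x),\dots,\nabla u_{r-1}(x)$. Differentiating (6) gives
$$D\Phi_t(x)^\top E_{r-1}(\Phi_tx)=E_{r-1}(x),$$
$$D\Phi_t(x)^\top\nabla u_r(\Phi_tx)\in e^{-\kappa_rt}\nabla u_r(x)+E_{r-1}(x).$$
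With the second bound in (2), this yields
$$e^{-\kappa_rt}\delta_r(x)\ge e^{-t/h^2}\delta_r(\Phi_tx).$$
Choose $t$ so that $e^{t/h^2}=1+|x|$. Then $|\Phi_tx|\le R+1$ by the first bound in (2). Consequently,
$$\delta_r(x)\ge\frac{1}{1+|x|}\min_{|z|\le R+1}\delta_r(z),$$
and Lemma 4.1(b) applies. In both cases the frame is analytic, and hence so is $\Gamma_T$. □

*Remark 4.1* The hypothesis of (b) holds for all $h>R$, since $f$ is then strictly conc by (1). It is much weaker than concavity, because it allows curved superlevel sets and arbitrary eigenvalue crossings. For a multimodal density, Lemmata 4.1(a) and 4.2 still give a chart for $T=\infty$ inside the basin of each nondegenerate mode.

### 4.3 Optimality and uniqueness

The linear PCA is characterized by an optimality property. The scores for $T=\infty$ have one as well. For $x\ne y$, define the rate at which mean shift merges the two points by
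$$\kappa(x,y)=-\lim_{t\to\infty}\frac1t\log|\Phi_t(x)-\Phi_t(y)|.$$
For a continuous map $C:\mathbb R^d\to\mathbb R^r$, put
$$\kappa(C)=\inf\{\kappa(x,y)\mid x\neq y,\ C(x)=C(y)\}.$$
A large value means that the summary $C$ discards only those differences that mean shift removes quickly.

**Theorem 4.2** *Assume the hypothesis of Theorem 4.1(b), and let $T=\infty$ and $1\le r<d$.*

*(a) If $j$ is the first index at which the scores of $x$ and $y$ differ, then $\kappa(x,y)=\kappa_j$. The first $r$ scores of $\Phi_t(x)$ depend only on $t$ and the first $r$ scores of $x$.*

*(b) Every continuous $C:\mathbb R^d\to\mathbb R^r$ satisfies $\kappa(C)\le\kappa_{r+1}$, and the first $r$ scores attain this bound. If $\kappa_r<\kappa_{r+1}$, then $C$ attains the bound if and only if it determines the first $r$ scores.*

*(c) Along each coordinate axis $s\mapsto\gamma_j^s(x^*)$, the density increases strictly for $s<0$ and decreases strictly for $s>0$.*

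*Proof* (a) By Lemma 4.1(a), $j$ is also the first index with $u_j(x)\ne u_j(y)$. By (6), the difference $u_i(\Phi_tx)-u_i(\Phi_ty)$ vanishes for $i<j$ and is a nonzero multiple of $e^{-\kappa_jt}$ for $i=j$. For $i>j$ it is a polynomial times $e^{-\kappa_it}$. Since $\Psi$ is bi-Lipschitz near $x^*$, the first claim follows. The second is immediate from (6).

(b) Apply the Borsuk–Ulam theorem to $C\circ\Gamma_\infty$ on the unit sphere of $\mathbb R^{r+1}\times\{0\}$. It gives two points with the same value of $C$ whose scores differ at some index $j\le r+1$. All the claims now follow from (a).

(c) On the $j$-th axis we have $u_1=\dots=u_{j-1}=0$. By (5), $\nabla f$ is orthogonal to $E_{j-1}$ there, and $\nabla u_j^\top\nabla f=-\kappa_ju_j$. Hence $e_j^\top\nabla f=-\kappa_ju_j/\delta_j$, and $u_j$ has the sign of $s$. □

### 4.4 The linear PCA as a special case

Suppose that a log-density is a sum $\sum_rg_r(v_r^\top x)$, where each $g_r$ has one critical point and this point is a nondegenerate maximum. Its gradient flow acts on each coordinate separately by an increasing map. Hence $e_r\equiv v_r$ for every $T$, and the scores are $v_r^\top(x-x^*)$. For a normal density these are the usual principal component scores. The linear PCA is also the limit for large bandwidths.

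**Proposition 4.1** *Fix data whose sample covariance has distinct eigenvalues. Let $\hat\mu$ be the sample mean and $V$ the matrix of principal axes. With suitable signs, $\Gamma_T(\theta)\to\hat\mu+V\theta$ as $h\to\infty$, uniformly for $\theta$ in compact sets and $0\le T\le\infty$.*

*Proof* As $|x^*|\le R$, the weights at $x^*$ tend to $1/n$. Hence $x^*\to\hat\mu$, and the vectors $v_r$ tend to the columns of $V$.

For $h^2\ge2R^2$, formula (1) gives $|\Phi_tx-x^*|\le e^{-t/(2h^2)}|x-x^*|$. The derivatives of $\tilde\Sigma$ are $h^{-2}$ times weighted third central moments. Therefore $B(t)=\nabla^2f(\Phi_tx)-\nabla^2f(x^*)$ satisfies
$$\int_0^\infty\|B(t)\|\,dt=O(h^{-4}|x-x^*|).$$

Write the span of the first $r$ solutions of (4) as the graph of a matrix $Z(s)$ over $\operatorname{span}(v_1,\dots,v_r)$. Then $Z(0)=0$ and
$$Z_{ij}'=-(\kappa_i-\kappa_j)Z_{ij}+O\big(\|B(T-s)\|(1+\|Z\|)^2\big),\qquad j\le r<i.$$
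Since $\kappa_i\ge\kappa_j$, we obtain $Z=O(h^{-4})$ for bounded $x$, uniformly in $T$. The orientations are preserved by continuity. Thus $e_r(x)-v_r\to0$ locally uniformly, and the claim follows from (3). □

## 5 Recovery of manifold coordinates

### 5.1 Statistical model

We adopt the model underlying KDPCA. The observations are
$$y_i=z_i+\varepsilon_i,\qquad \varepsilon_i\sim\mathcal N(0,\sigma^2I), \tag{7}$$
where all variables are independent and the $z_i$ have density $w$ on a manifold $M$.

**Assumption 5.1** The set $M$ is an embedded $C^\infty$ submanifold of $\mathbb R^d$ without boundary, of dimension $1\le m\le d$. The density $w$ is $C^\infty$, has compact support and has a unique global maximum $z^*$. The Hessian of $\log w$ on $M$ at $z^*$ has distinct negative eigenvalues.

Let $\Phi^M_t$ be the gradient flow of $\log w$ on $\{w>0\}\subset M$, and let $\mathcal B$ be the basin of $z^*$. Lemma 4.2 gives a limit frame $e_1^M,\dots,e_m^M$ on $\mathcal B$. Lemma 4.1(a) gives a parametrization $\Gamma_M:\mathcal D\to\mathcal B$ with base point $z^*$, where $\mathcal D\subset\mathbb R^m$ is open. We call $\Gamma_M^{-1}$ the *intrinsic principal coordinates*. Up to signs they depend only on $w$ and the metric of $M$, so bending $M$ does not change them.

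For a curve, the intrinsic coordinate is arc length from the mode. For a second example, let $M$ be an isometric image of a box, such as a Swiss roll. Suppose that the latent coordinates are independent, and that each has a density which is positive on an interval and has one critical point there. By Sect. 4.4, the intrinsic principal coordinates are then the latent coordinates, suitably ordered and centred at the mode. They cover all of $\{w>0\}$.

### 5.2 Convergence of the scores

We write $\Pi$ for the nearest point projection onto $M$. The following two theorems are proved in the Appendix.

**Theorem 5.1** *Let Assumption 5.1 hold and let $K\subset\mathcal D$ be compact. There are $h_0,C>0$, depending only on $M$, $w$ and $K$, with the following property. Suppose that $n\ge3$ and*
$$(\log n/n)^{1/(m+8)}\le h\le h_0,\qquad 0\le\sigma\le h,\qquad C\log(1/h)\le T<\infty .$$
*Then with probability at least $1-C/n$, for suitable signs of $v_1,\dots,v_m$,*
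$$\sup_{\theta\in K}|\Gamma_T(\theta,0)-\Gamma_M(\theta)|\le Ch^2. \tag{8}$$
*On the same event, the scores of every point $x$ with $\Pi(x)\in\Gamma_M(K)$ and $|x-\Pi(x)|\le h$ satisfy*
$$\big|(\theta_1(x),\dots,\theta_m(x))-\Gamma_M^{-1}(\Pi(x))\big|\le Ch^2. \tag{9}$$

Thus the same map $\Gamma_T$ is a global coordinate system for every data set and unfolds the manifold when the data follow the model. The smallest admissible bandwidth gives the error $O((\log n/n)^{2/(m+8)})$. The exponent does not involve $d$.

**Theorem 5.2** *Let the sample be as in Theorem 3.1, and let $V$ be the matrix of principal axes of $\Sigma$. Suppose that $h\to0$, $nh^{d+4}/\log n\to\infty$ and that $T$ is finite with $T/\log n\to\infty$. Then, for suitable signs, $\Gamma_T^{-1}(x)\to V^\top x$ in probability, uniformly on compact sets.*

In particular, the scores are consistent for the very kernel densities whose ridges break up in Theorem 3.1.

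### 5.3 Comparison to other methods

The earlier work closest to ours is the following.

- Genovese et al. (2014) and Chen et al. (2015) prove convergence of estimated ridges as sets, and the former relate them to the manifold in (7). Recent work treats manifold fitting by log-density ridges (arXiv:2612.35270) and redefines the ridge to match the subspace constrained mean shift algorithm (Qiao 2026). These works estimate a set. Theorems 4.1 and 5.1 concern an ordered coordinate system.
- Myhre et al. (2016) combine ridges and gradient ascent to build local charts for unfolding a manifold. Hallin et al. (2026) define nonlinear components by measure transportation, which is another nonlocal construction. Isomap (Tenenbaum et al. 2000) and Hessian eigenmaps (Donoho and Grimes 2003) recover coordinates of flat manifolds, but do not give coordinates on the ambient space.
- The dynamical tools are classical. The extension of a local conjugacy to a whole basin appears in Lan and Mezić (2013) and Kvalheim and Revzen (2021). The level sets of $u_1$ are the *isostables* of Mauroy et al. (2013), and Szalai (2020) uses invariant foliations for model reduction. The frame for $T=\infty$ consists of *forward Lyapunov vectors* (Legras and Vautard 1996). The proof of Theorem 5.1 is a singular perturbation argument in the spirit of Fenichel (1979). The proof of Theorem 3.1 uses the barrier method of Nazarov and Sodin (2009).

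To our knowledge, the use of these frames to define principal component scores is new, as are the global result of Theorem 4.1(b) and Theorems 3.1, 5.1 and 5.2.

## 6 Conclusions and discussion

The aim of KDPCA was to obtain nested principal manifolds and arc length scores from a kernel density. Ridges do not provide these in general, even for normal samples, and no local modification that agrees with PCA is always connected. Transporting the principal axes along the mean shift flow does provide them. The resulting coordinates are global for every data set at finite flow time, and at infinite flow time when the only critical point is a nondegenerate mode. Under Assumption 5.1 and for small noise, they recover the intrinsic coordinates around the highest mode.

The results have some limits. The optimality in Theorem 4.2 concerns the flow and not explained variance. Theorem 5.1 says nothing outside the chart around the highest mode, so it does not parametrize the closed loops that arise from periodic time series. We do not claim that its rate is optimal. No numerical experiments have been carried out, and equation (4) is stiff for small bandwidths, so an efficient implementation remains to be developed.

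## Appendix

Here we prove Theorems 3.1, 5.1 and 5.2. We first record a standard estimate.

**Lemma 7.1** *Let $y_1,\dots,y_n$ be independent and identically distributed, with $n\ge3$, $h\le1$ and $1\le m\le d$. Suppose that*
$$\mathbb Ee^{|y_1|^2/C_0}\le C_0,\qquad \sup_x\mathbb Ee^{-|x-y_1|^2/(4h^2)}\le C_0h^m,$$
*and that $\rho=(\log n/(nh^m))^{1/2}\le1$. Then, with probability at least $1-C/n$,*
$$\sup_x|\partial^\alpha(\hat p_h-\mathbb E\hat p_h)(x)|\le Ch^{m-d-|\alpha|}\rho\qquad\text{for }|\alpha|\le2, \tag{10}$$
*where $C$ depends only on $C_0$ and $d$.*

*Proof* We have $|\partial^\alpha\varphi_h(x)|\le Ch^{-d-|\alpha|}e^{-|x|^2/(4h^2)}$. Each summand of $\partial^\alpha\hat p_h(x)$ is therefore bounded by $Ch^{-d-|\alpha|}$ and has variance at most $Ch^{m-2d-2|\alpha|}$. Bernstein's inequality gives (10) at a fixed point, with failure probability below any prescribed power of $1/n$.

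Since $h\ge1/n$, all Lipschitz constants are polynomial in $n$. A union bound over a net of polynomial size thus covers $|x|\le n$. With probability at least $1-C/n$ all $|y_i|\le n/2$. Both terms in (10) are then exponentially small in $n$ for $|x|>n$. □

*Proof (Theorem 3.1)* We use the principal axes of $\Sigma$ as coordinate axes. The mean $p_h=\mathbb E\hat p_h$ is the density of $\mathcal N(0,\Sigma+h^2I)$. Write $\nabla^2\log p_h=-\Lambda$, where $\Lambda=\operatorname{diag}(\kappa_1,\dots,\kappa_d)$ has increasing entries with distinct positive limits.

By Lemma 7.1 with $m=d$, we have $\hat p_h\to p$ in probability, uniformly with two derivatives. With probability tending to one, $U_n$ lies in the ellipsoid $\{p\ge c/2\}$, and $\nabla^2f$ has distinct negative eigenvalues on this ellipsoid. Then $U_n$ is compact and convex, so Assumption 2.1 holds.

*The local limit.* Fix $x_0=(s,0,\dots,0)$ with $s>0$ and $p(x_0)>c$. On the ball $D=\{|\xi|\le2\}$ define
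$$W_n(\xi)=\sqrt{nh^d}\,(\hat p_h-p_h)(x_0+h\xi)/p(x_0).$$
The covariance of $W_n$ tends to $p(x_0)^{-1}(4\pi)^{-d/2}e^{-|\xi-\xi'|^2/4}$, and its summands are $O((nh^d)^{-1/2})$. Lindeberg's theorem gives convergence of the finite-dimensional distributions. Each derivative of $W_n$ has bounded variance, so the Sobolev embedding gives tightness in $C^3(D)$. Thus $W_n$ converges in law in $C^3(D)$ to a centred Gaussian field $W$. For finitely many distinct values of $s$ the convergence is joint. The limits are independent, because the cross covariances tend to zero.

The support of the law of $W$ is the closed span of the functions $e^{-|\xi-a|^2/4}$, $a\in D$. Differentiation in $a$ at $a=0$ shows that this span contains $e^{-|\xi|^2/4}$ times every polynomial. Hence $W$ has full support in $C^3(D)$.

*The ridge equations.* Put $\eta=(nh^{d+4})^{-1/2}$, so that $\eta\to0$ and $h/\eta$ is bounded. It suffices to consider subsequences along which $h/\eta$ tends to some $\beta\ge0$. In $C^3(D)$ we have
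$$(f-\log p_h)(x_0+h\xi)=\eta h^2\big(W_n(\xi)+o_P(1)\big).$$
Therefore, as functions of $\xi$ in $C^1(D)$,
$$\nabla f=-\Lambda x_0-h\Lambda\xi+O_P(\eta h),\qquad \nabla^2f=-\Lambda+\eta\nabla^2W_n+o_P(\eta).$$
By first-order perturbation theory, $b_j$ differs from the $j$-th coordinate vector by $O_P(\eta)$. For $j\ge2$ its first component is $\eta\,\partial_1\partial_jW_n/(\kappa_1-\kappa_j)+o_P(\eta)$. With $c_j=\kappa_1s/(\kappa_j-\kappa_1)>0$ we obtain, again in $C^1(D)$,
$$\frac{b_j^\top\nabla f}{\eta c_j}=\partial_1\partial_jW_n-\frac{\beta\kappa_j}{c_j}\xi_j+o_P(1),\qquad j\ge2. \tag{11}$$

*The barrier.* Let
$$\psi(\xi)=\xi_{r+1}(\xi_1^2+\dots+\xi_r^2-1)+\tfrac13\xi_{r+1}^3+\tfrac12\sum_{j>r+1}\xi_j^2 .$$
The map $(\partial_j\psi)_{j>r}$ has zero as a regular value, and its zero set is the unit sphere in $\mathbb R^{r+1}\times\{0\}$. Every map sufficiently close to it in $C^1(D)$ has a zero set that is diffeomorphic to $S^r$ and lies in the interior of $D$.

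Choose a polynomial $W_0$ with $\partial_1W_0=\psi+\frac\beta2\sum_{j>r}\kappa_j\xi_j^2/c_j$, using the limiting values of the constants. If $W_n$ is close to $W_0$ in $C^3(D)$ and the error in (11) is small, then $\mathcal R^r$ has a spherical component inside $x_0+hD$. This ball lies in $U_n$ with probability tending to one.

By full support, the limit field has positive probability of being this close to $W_0$. The event is open, and both the law of $W$ and $W_0$ depend continuously on $s$. The probability is therefore at least some $q>0$ for all $s$ in a small interval. Take $N$ distinct values of $s$ in this interval. For every $k$, the upper limit of the probability of fewer than $k$ spherical components is at most $\mathbb P(\operatorname{Bin}(N,q)<k)$. Letting $N\to\infty$ completes the proof. □

The other two theorems follow from a deterministic stability result, which does not use the compact support of $w$.

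Let $K'\subset\mathcal D$ be a compact neighbourhood of $K$. Let $U_0\subset\mathcal B$ be a compact neighbourhood of all curves traced in the definition of $\Gamma_M(\theta)$ for $\theta\in K'$. The set $U_1=\bigcup_{t\ge0}\Phi_t^M(U_0)$ is compact, and we choose a compact neighbourhood $U_2\subset\mathcal B$ of it. Near $U_2$ the projection $\Pi$ is smooth. Put $\nu(x)=x-\Pi(x)$ and
$$\mathcal T_j=\{x\mid\Pi(x)\in U_j,\ |\nu(x)|\le\sqrt\tau\}.$$
Fix $A>0$ and a smooth function $a$ on a neighbourhood of $U_2$ in $\mathbb R^d$ that equals $\log w$ on $M$.

**Lemma 7.2** *There are $\tau_0,C>0$, depending only on the objects just fixed, with the following property. Let $\tau\le\tau_0$ and $C\log(1/\tau)\le T<\infty$. Suppose that $x^*\in\mathcal T_0$ and that on $\mathcal T_2$*
$$f=-\frac{|\nu|^2}{2\tau}+a+b,\qquad |\nabla b|+\|\nabla^2b\|\le A\tau. \tag{12}$$
*Then, for suitable signs, (8) and (9) hold with $\sqrt\tau$ in place of $h$.*

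*Proof* Write $T=kt_0$ with an integer $k$ and $1\le t_0\le2$. Put $G=\Phi_{t_0}$ and $G_0=\Phi^M_{t_0}\circ\Pi$. All estimates below are uniform in $t_0$.

*Step 1: one time step.* Let $x\in\mathcal T_2$, with $\Pi(x)$ in a sufficiently small fixed neighbourhood of $U_1$. We claim that
$$|G(x)-G_0(x)|+\|DG(x)-DG_0(x)\|\le C\tau. \tag{13}$$
We have $\nabla(|\nu|^2/2)=\nu$ and $D\Pi\,\nu=0$. Put $Y=\nabla(a+b)$ and $z=\Pi(x)$. Along the trajectory,
$$\dot z=D\Pi(x)Y(x),\qquad \dot\nu=-\nu/\tau+(I-D\Pi(x))Y(x).$$
By (12), $D\Pi\,Y$ differs by $O(\tau)$ in $C^1$ from the fixed smooth field $F=D\Pi\,\nabla a$. On $M$, this field is the gradient of $\log w$.

The second equation gives $|\nu(t)|\le e^{-t/\tau}|\nu(0)|+C\tau$, and it shows that $|\nu|$ cannot increase through $\sqrt\tau$. In particular, the integral of $|\nu|$ over $[0,t_0]$ is $O(\tau)$. The curve $\bar z(t)=\Phi_t^M(z(0))$ solves $\dot{\bar z}=F(\bar z)$, so Gronwall's inequality gives $|z-\bar z|\le C\tau$. These bounds also show that the trajectory does not leave $\mathcal T_2$ before time $t_0$.

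Let a prime denote the derivative with respect to the initial point in a unit direction. Then
$$\dot z'=DF(x)(z'+\nu')+O(\tau)(|z'|+|\nu'|),\qquad \dot\nu'=-\nu'/\tau+O(|z'|+|\nu'|).$$
Hence $|z'|+|\nu'|\le C$, and consequently $|\nu'(t)|\le C(e^{-t/\tau}+\tau)$. The vector $\bar z'$ solves $\dot{\bar z}'=DF(\bar z)\bar z'$ with the same initial value as $z'$. A second use of Gronwall's inequality gives $|z'-\bar z'|\le C\tau$. Since $x=z+\nu$, this proves (13).

*Step 2: orbits and the mode.* Let $v_r^M$ and $\kappa_r^M$ be the eigenvectors and eigenvalues of minus the Hessian of $\log w$ at $z^*$. The matrix $S=DG_0(z^*)$ is symmetric. It has the simple eigenvalues $e^{-t_0\kappa_r^M}\in(0,1)$ with eigenvectors $v_r^M$, and it vanishes on the normal space. Thus $G_0$ is a contraction on a fixed ball around $z^*$.

For $x\in\mathcal T_0$ put $x_j=G^j(x)$ and $\bar x_j=G_0^j(x)$. The points $\bar x_j$ converge to $z^*$ uniformly in $x$. We apply (13) inductively, using the Lipschitz continuity of $G_0$ for a bounded number of steps and the contraction afterwards. The orbit $x_j$ stays in the region of Step 1, and
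$$|x_j-\bar x_j|+\|DG(x_j)-DG_0(\bar x_j)\|\le C\tau\qquad\text{for all }j\ge0. \tag{14}$$
For the fixed point $x=x^*$, letting $j\to\infty$ gives
$$|x^*-z^*|\le C\tau,\qquad \|\exp(t_0\nabla^2f(x^*))-S\|\le C\tau .$$
We can therefore choose the signs so that $|v_r-v_r^M|\le C\tau$ for $r\le m$.

*Step 3: the frame.* Fix $r\le m$, and let $u_1,\dots,u_m$ be the functions of Lemma 4.2 on $\mathcal B$. Let $E_r(x)$ be the oriented span of the gradients of $u_1\circ\Pi,\dots,u_r\circ\Pi$ at $x$. By (6),
$$E_r(x)=DG_0(\bar x_0)^\top\cdots DG_0(\bar x_{k-1})^\top E_r(\bar x_k).$$
The oriented span of $e_1(x),\dots,e_r(x)$ is
$$\hat E_r(x)=DG(x_0)^\top\cdots DG(x_{k-1})^\top\operatorname{span}(v_1,\dots,v_r).$$

Consider the $r$-planes that are graphs over $E_r(z^*)$ of matrices $Z$ with $\|Z\|\le1$. If $S_1$ and $S_2$ are the corresponding diagonal blocks of $S$, then $S$ acts on these planes by $Z\mapsto S_2ZS_1^{-1}$. This is a strict contraction because of the eigenvalue gap. Every matrix sufficiently close to $S$ therefore maps this set of planes into itself and contracts it by a fixed factor $q<1$. The image plane is a Lipschitz function of the matrix.

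There is a fixed $j_1$ such that all factors with $j\ge j_1$ in the two products are this close to $S$. By (14), the two planes obtained after applying these factors are within $C\tau+Cq^{k-j_1}$ of each other. This is $O(\tau)$ by the assumption on $T$. The products of the remaining $j_1$ factors differ by $O(\tau)$, and the product for $G_0$ is injective on $E_r(\bar x_{j_1})$, uniformly by compactness. Hence $\hat E_r(x)$ is within $C\tau$ of $E_r(x)$.

On $M$, the plane $E_r$ is spanned by $e_1^M,\dots,e_r^M$. The oriented planes determine the frame in a Lipschitz manner, so
$$|e_r(x)-e_r^M(\Pi(x))|\le C(\tau+|\nu(x)|),\qquad x\in\mathcal T_0,\ r\le m. \tag{15}$$

*Step 4: the parametrization.* Let $x(s)$ be a curve of $e_r$ in $\mathcal T_0$, and let $z(s)$ be a nearby curve of $e_r^M$. We have $|\nu(x)|\le|x-z|$ and $|\Pi(x)-z|\le2|x-z|$. Thus (15) gives $|\dot x-\dot z|\le C(\tau+|x-z|)$. Start from $|x^*-z^*|\le C\tau$ and apply Gronwall's inequality for $r=1,\dots,m$ in turn. The curves stay within $C\tau$ of each other, and so $x(s)$ remains in $\mathcal T_0$ when $\tau$ is small. This proves (8), even on $K'$.

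*Step 5: the scores.* Let $P(x)$ be the orthogonal projection onto $\hat E_m(x)^\perp$. Since $\nu(x)$ is orthogonal to $E_m(x)$, Step 3 gives $P\nu=\nu+O(\tau|\nu|)$. Along the flow $\dot x=-P(x)\nu(x)$ we therefore have
$$\dot z=O(\tau|\nu|),\qquad \dot\nu=-\nu+O(\tau|\nu|).$$
For starting points in $\mathcal T_0$ that project near $\Gamma_M(K')$, this flow converges uniformly to a point $H(x)\in M$. The map $H$ is continuous, and $|H(x)-\Pi(x)|\le C\tau$. The functions $v_r^\top\Phi_T$, $r\le m$, are constant along the flow. By Lemma 4.1(a), the points $x$ and $H(x)$ have the same first $m$ scores.

By Step 4, the continuous map $\omega(\theta)=\Gamma_M^{-1}(H(\Gamma_T(\theta,0)))$ is within $C\tau$ of the identity on $K'$. Given $x$ as in (9), put $\theta^0=\Gamma_M^{-1}(H(x))$. Apply Brouwer's theorem to $\theta\mapsto\theta^0+\theta-\omega(\theta)$ on the ball of radius $C\tau$ around $\theta^0$. It gives a point $\theta$ of this ball with $\omega(\theta)=\theta^0$. Then $H(\Gamma_T(\theta,0))=H(x)$, so $\theta$ is the vector of the first $m$ scores of $x$. Since $|\theta^0-\Gamma_M^{-1}(\Pi(x))|\le C\tau$, this proves (9). □

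*Proof (Theorem 5.1)* Put $\tau=h^2+\sigma^2\in[h^2,2h^2]$. The mean of the kernel density is
$$\bar p(x)=\int_M\varphi_{\sqrt\tau}(x-z)w(z)\,dz .$$
Let $x$ lie in a small fixed neighbourhood of the support of $w$. The function $z\mapsto|x-z|^2-|\nu(x)|^2$ on $M$ has a nondegenerate minimum, equal to zero, at $\Pi(x)$. Away from this point it is bounded below by a positive constant. The Morse lemma with parameters reduces the integral to a Gaussian integral whose amplitude is smooth in $x$, up to exponentially small terms. Hence
$$(2\pi\tau)^{(d-m)/2}\bar p(x)=e^{-|\nu(x)|^2/(2\tau)}\big(J(x)w(\Pi(x))+O(\tau)\big). \tag{16}$$
The remainder is $O(\tau)$ in $C^2$, and $J$ is smooth and positive with $J=1$ on $M$. Outside the neighbourhood, $\bar p$ is exponentially small.

We have $\sup_x\int_M e^{-|x-z|^2/(4h^2)}w(z)\,dz\le Ch^m$, and averaging over the noise preserves this bound. Lemma 7.1 therefore applies with $\rho\le h^4$, and we work on the event (10).

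On $\mathcal T_2$, formula (16) gives $\bar p\ge ch^{m-d}$ and $|\partial^\alpha\bar p|\le Ch^{m-d-|\alpha|}$ for $|\alpha|\le2$. By (10), the derivatives of $f-\log\bar p$ of order $j=1,2$ are $O(\rho h^{-j})=O(h^2)$ there. Thus (12) holds with $a=\log(J\cdot w\circ\Pi)$.

It remains to locate the mode. By (10) and (16), the function $(2\pi\tau)^{(d-m)/2}\hat p_h$ equals $w(z^*)+O(h)$ at $z^*$. Outside $\mathcal T_0$ it is at most
$$\max\Big\{e^{-1/2}w(z^*),\ \sup_{M\setminus U_0}w\Big\}+O(h).$$
This is smaller when $h_0$ is small enough, so $x^*\in\mathcal T_0$. Lemma 7.2 now gives the result. □

*Proof (Theorem 5.2)* Apply Lemma 7.2 with $M=\mathbb R^d$, $w=p$ and $a=\log p$. Then $\nu=0$, and $\Gamma_M(\theta)=V\theta$ by Sect. 4.4. Put
$$\tau=h^2+\big(\log n/(nh^{d+4})\big)^{1/2},$$
so that $\tau\to0$ and $\log(1/\tau)=O(\log n)$. The bias of $\hat p_h$ is $O(h^2)$ in $C^2$. By Lemma 7.1, condition (12) holds and $x^*\in\mathcal T_0$ with probability tending to one. The claim follows from (9). □
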